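\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Doubly Stochastic Coordinate Method with Optimal Proximal Complexity for Bilinear Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a randomized coordinate method for strongly convex-concave bilinear saddle-point problems with $p$ primal and $n$ dual blocks. Each iteration takes a proximal step on a few blocks of one side and applies a linear correction to the other side. With batches of $q$ primal or $m$ dual blocks, the condition-number term in its iteration complexity is smaller than that of the DSPDC method of Yu, Lin and Yang by a factor of at least $\sqrt{\min\{n/m,p/q\}}$. With importance sampling, it evaluates the proximal mapping of each block about $(1+\ell/2)\ln(1/\epsilon)$ times, where $\ell$ is the scaled norm of that block's own row or column of the data matrix. We prove that, for high-dimensional blocks, every randomized algorithm needs $(\ell/4)\ln(1/\epsilon)$ evaluations, even if it knows the matrix. The method is therefore optimal for all blocks at once, up to a factor that tends to two on ill-conditioned problems. We also obtain lower overall complexities for factorized data and for matrix risk minimization.
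\end{abstract}

\section{Introduction}

This paper concerns \emph{empirical risk minimization} (ERM) with a separable regularizer,
\begin{equation}\label{eq:erm}
\min_{x}\Big\{P(x)\equiv\frac1n\sum_{i=1}^n\phi_i(A_ix)+\sum_{j=1}^pg_j(x_j)\Big\}.
\end{equation}
The variable $x\in\R^{\bar p}$ has blocks $x_j\in\R^{q_j}$, and the data matrix $A$ has row blocks $A_i\in\R^{m_i\times\bar p}$. We work under the following condition.

\begin{assumption}\label{as}
There are $\lambda,\gamma>0$ such that
\begin{itemize}
\item every $g_j:\R^{q_j}\to\R\cup\{+\infty\}$ is proper, closed and $\lambda$-strongly convex;
\item every $\phi_i:\R^{m_i}\to\R$ is convex and has a $(1/\gamma)$-Lipschitz gradient.
\end{itemize}
\end{assumption}

Scalar blocks cover least squares and logistic regression with an elastic-net penalty. Larger blocks cover trace regression and metric learning, in which $x_j$ is a positive semi-definite matrix and the proximal mapping of $g_j$ requires an eigenvalue decomposition. The conjugates $\phi_i^*$ are $\gamma$-strongly convex, and \eqref{eq:erm} is equivalent to the \emph{saddle-point} problem
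\begin{equation}\label{eq:sp}
\min_x\max_y\Big\{\sum_{j=1}^pg_j(x_j)+\frac1ny^TAx-\frac1n\sum_{i=1}^n\phi_i^*(y_i)\Big\}.
\end{equation}
It has a unique solution $(x^\star,y^\star)$. Minimizing the expression in braces over $x$ gives the \emph{dual objective} $D(y)$.

\citet{YLY} introduced the doubly stochastic primal-dual coordinate (DSPDC) method, which evaluates $q$ primal and $m$ dual proximal mappings per iteration. Let $\Lambda_{q,m}$ be the largest squared spectral norm of a sub-matrix of $A$ with $m$ row blocks and $q$ column blocks. Their main theorem gives the iteration complexity
\begin{equation}\label{eq:old}
O\left(\Big(\max\Big\{\frac nm,\frac pq\Big\}+\frac{np}{mq}\sqrt{\frac{\Lambda_{q,m}}{n\lambda\gamma}}\Big)\log\frac1\epsilon\right).
\end{equation}
The two sampling ratios multiply in this bound. We show that they need not. Our contributions are the following.
\begin{itemize}
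\item We propose a \emph{randomized prox-and-correct} (RPC) method. For every $(q,m)$, it reduces the second term of \eqref{eq:old} by a factor of at least $\sqrt{\min\{n/m,p/q\}}$, both for the distance to the saddle point and for the objective gap.
\item With importance sampling, the number of proximal evaluations that RPC spends on a block depends only on the norm of that block's row or column of $A$.
\item We prove a matching lower bound for arbitrary randomized algorithms that know $A$.
\item We give implementations that carry the improvement over to the overall complexity when $A$ is factorized or the primal proximal mappings are expensive.
\end{itemize}

\paragraph{Notation}
We treat the dual index set $[n]$ and the primal index set $[p]$ as disjoint. The letter $i$ is always a dual index, $j$ is a primal index, and $k$ is either. From here on, $x$ and $y$ stand for the rescaled variables $\sqrt\lambda\,x$ and $\sqrt{\gamma/n}\,y$, and $P$ and $D$ are expressed in these variables. Problem \eqref{eq:sp} becomes
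\begin{equation}\label{eq:nsp}
\min_x\max_y\Big\{\sum_{j}f_j(x_j)+y^TKx-\sum_if_i(y_i)\Big\},\qquad K\equiv\frac{A}{\sqrt{n\lambda\gamma}},
\end{equation}
where $f_j(u)=g_j(u/\sqrt\lambda)$ and $f_i(u)=\frac1n\phi_i^*(\sqrt{n/\gamma}\,u)$ are $1$-strongly convex. We write $z=(x,y)$. A random point $z$ is \emph{$\epsilon$-optimal} if $\E\|z-z^\star\|^2\le\epsilon\|z^{(0)}-z^\star\|^2$, where $z^{(0)}$ is the starting point and $\epsilon\le1/2$. Up to a factor of two, this is the criterion of \citet[Theorem~1]{YLY}.

Subscripts on a matrix select row blocks and superscripts select column blocks. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. We use the constants
\[
\ell_i\equiv\|K_i\|_2,\quad \ell_j\equiv\|K^j\|_2,\quad
L_{q,m}\equiv\max_{|I|=m,|J|=q}\|K_I^J\|_2=\sqrt{\frac{\Lambda_{q,m}}{n\lambda\gamma}},\quad L\equiv L_{1,1},\quad\bar\kappa\equiv\|K\|_F^2.
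\]
When the dual blocks are scalars, $\bar\kappa$ is the average of $\|A_i\|^2/(\lambda\gamma)$, the usual condition number $\kappa$ is the maximum, and $\bar\kappa\le\kappa\le npL^2$. A \emph{call} to block $k$ is one evaluation of
\begin{equation}\label{eq:call}
\argmin_u\Big\{f_k(u)+\ip su+\frac\beta2\|u\|^2\Big\}
\end{equation}
for a vector $s$ and a scalar $\beta\ge0$ chosen by the algorithm. This includes the proximal mappings of $g_j$ and $\phi_i^*$ and, for $\beta=0$, the gradient of $\phi_i$.

\paragraph{Paper Outline}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:summary} compares it with our results. Section~\ref{sec:rpc} presents RPC, its convergence and its implementation for factorized data. Section~\ref{sec:sketch} gives a variant with cheaper primal steps and applies it to matrix risk minimization. Section~\ref{sec:lower} states the lower bound and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

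\section{Related Work}\label{sec:related}

The deterministic primal-dual method (PDHG) of \citet{CP} calls every block $O((1+\|K\|_2)\log(1/\epsilon))$ times. \emph{One-sided} stochastic methods lower this count on one side and raise it on the other. SPDC \citep{ZX}, RPDG \citep{LZ} and Katyusha \citep{AZ} make $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ dual calls, each accompanied by calls to all $p$ primal blocks. SPDHG with importance sampling \citep{CERS} needs $O((n+\sum_i\ell_i)\log(1/\epsilon))$ such iterations. PURE-CD \citep{AFC,ACW} skips the primal blocks on which the sampled row vanishes, which helps for sparse data. APCG \citep{LLX}, applied to \eqref{eq:erm}, reverses the roles of the two sides. The mini-batch method DASVRDA \citep{MS}, with batch size $\sqrt n$, makes $O((n+\sqrt{n\bar\kappa})\log(1/\epsilon))$ dual calls and only $O((\sqrt n+\sqrt{\bar\kappa})\log(1/\epsilon))$ full primal updates.

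\emph{Two-sided} methods include DSPDC and the block-proximal methods of \citet{V}. \citet{XL} recently analyzed a doubly stochastic PDHG without strong convexity. Their step sizes obey the same product condition that leads to \eqref{eq:old}. Variance reduction for saddle-point problems \citep{BB,DSCOVR} aims to save accesses to $A$ and can use many calls. For example, the bound for accelerated DSCOVR amounts to $\tilde O(n^{5/2}L)$ calls when $n=p$ and $L\ge1$. Block methods for general nonlinear operators are studied by \citet{KLL} and \citet{NNT}. \citet{NDPDG} obtain separate counts for each partial gradient in multiblock problems with a smooth coupling. They assume smooth objective terms, which we do not, and their coupling terms carry a factor for the overlap between blocks.

\emph{Lower bounds} for one-sided finite sums were proved by \citet{LZ} and, for general randomized algorithms with proximal access, by \citet{WS}. \citet{ZHZ} treat bilinear problems with one block on each side.

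Our techniques have several sources. The expected step of RPC is a scaled form of the projection-and-contraction direction of \citet{ST} and \citet{He}. We sample this direction one row at a time, as in the randomized Kaczmarz method \citep{SV}. Block-iterative projective splitting \citep{CE} also follows a few proximal steps by a linear update, but it reuses stored outputs of the inactive blocks. Our correction resembles the random extrapolation of PURE-CD, and our weights have the form used in SPDHG. The lower bound builds on the chain of \citet{Nes} and on the randomly rotated, error-tolerant chains of \citet{WS}.

\section{Summary of Results}\label{sec:summary}

A dual coordinate method needs about $n+\sum_i\ell_i$ dual calls per unit of $\log(1/\epsilon)$, and a primal coordinate method needs about $p+\sum_j\ell_j$ primal calls. Each relies on full updates of the other side. This raises two questions.
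\begin{itemize}
\item \emph{Can a single run attain both counts, and can any method do better?}
\item \emph{Does the saving in calls reduce the overall complexity?}
\end{itemize}

For the first question, Theorem~\ref{thm:main} and Corollary~\ref{cor} show that RPC finds an $\epsilon$-optimal solution with
\begin{equation}\label{eq:new}
\Big\lceil\Big(n+p+\frac12\sum_i\ell_i+\frac12\sum_j\ell_j\Big)\ln\frac1\epsilon\Big\rceil
\end{equation}
calls in total. Theorem~\ref{thm:lower} shows that $\frac14(\sum_i\ell_i+\sum_j\ell_j)\ln(1/\epsilon)$ calls are necessary. Table~\ref{tab:calls} expresses the known bounds through the constant $L$ that governs DSPDC. When $n=p$, each earlier bound in the table totals at least $n^2L$ calls, while RPC needs $n^{3/2}L$. To our knowledge, no earlier method attains both lower bounds.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Dual calls & Primal calls\\\hline
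PDHG & $n^{3/2}p^{1/2}L$ & $n^{1/2}p^{3/2}L$\\
SPDC, SPDHG, PURE-CD, Katyusha & $np^{1/2}L$ & $np^{3/2}L$\\
APCG on the primal problem & $n^{3/2}pL$ & $n^{1/2}pL$\\
DASVRDA & $np^{1/2}L$ & $n^{1/2}p^{3/2}L$\\
DSPDC with $(q,m)=(1,1)$ & $npL$ & $npL$\\\hline
RPC (Corollary~\ref{cor}) & $np^{1/2}L$ & $n^{1/2}pL$\\
Lower bound (Theorem~\ref{thm:lower}) & $np^{1/2}L$ & $n^{1/2}pL$\\\hline
\end{tabular}
\caption{Bounds on the number of calls, in the worst case over matrices with a given $L\ge1$. Constants and the factor $\log(1/\epsilon)$ are omitted.}
\label{tab:calls}
\end{table}

For the second question, we revisit the two settings for which DSPDC was designed, with $n\ge p$. If $A$ is given as a rank-$d$ product, an iteration of RPC costs $O(d)$ after an $O(nd^2)$ setup. RPC then combines the iteration count of SPDC with the iteration cost of DSPDC. For matrix risk minimization, a sketched variant needs $O((p+\sqrt{p\bar\kappa})\log(1/\epsilon))$ eigenvalue decompositions. Its other arithmetic is within a logarithmic factor of the bound for SPDC with uniform sampling (Table~\ref{tab:matrix}).

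\section{Randomized Prox-and-Correct Method}\label{sec:rpc}

\subsection{Algorithm and Convergence Properties}

Algorithm~\ref{alg:rpc} draws a batch $B$ that lies on one side of the problem and takes a proximal step on each block of $B$. It then moves the opposite side along the sampled rows or columns of $K$. This correction needs no call, and it costs as much as the product with $K$ in the proximal step. There is no momentum sequence, and the only parameters are one weight $w_k\ge2$ per block.

\begin{algorithm}[t]
\caption{Randomized Prox-and-Correct (RPC) Method}\label{alg:rpc}
\textbf{Input:} $z^{(0)}=(x^{(0)},y^{(0)})$, weights $w_k\ge2$, and a distribution of batches.\\[0.5ex]
For $t=0,1,\dots,T-1$, draw a batch $B$ independently of the past.
\begin{itemize}
\item If $B\subset[n]$, keep $y_i^{(t+1)}=y_i^{(t)}$ for $i\notin B$ and set
\begin{align}
y_i^{(t+1)}&=\argmin_u\Big\{f_i(u)-\ip{K_ix^{(t)}}{u}+\frac{w_i-2}2\|u-y_i^{(t)}\|^2\Big\},\quad i\in B,\label{eq:dprox}\\
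x^{(t+1)}&=x^{(t)}-\sum_{i\in B}\frac1{w_i}K_i^T(y_i^{(t+1)}-y_i^{(t)}).\label{eq:dcorr}
\end{align}
\item If $B\subset[p]$, keep $x_j^{(t+1)}=x_j^{(t)}$ for $j\notin B$ and set
\begin{align}
x_j^{(t+1)}&=\argmin_u\Big\{f_j(u)+\ip{(K^j)^Ty^{(t)}}{u}+\frac{w_j-2}2\|u-x_j^{(t)}\|^2\Big\},\quad j\in B,\label{eq:pprox}\\
y^{(t+1)}&=y^{(t)}+\sum_{j\in B}\frac1{w_j}K^j(x_j^{(t+1)}-x_j^{(t)}).\label{eq:pcorr}
\end{align}
\end{itemize}
\textbf{Output:} $z^{(T)}=(x^{(T)},y^{(T)})$
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose there is $S>0$ with $\Pr(k\in B)=w_k/S$ for every block $k$. Suppose also that every possible dual or primal batch satisfies, respectively,
\begin{equation}\label{eq:batch}
\Big\|\sum_{i\in B}K_i^Tu_i\Big\|^2\le\sum_{i\in B}w_i(w_i-2)\|u_i\|^2
\quad\text{or}\quad
\Big\|\sum_{j\in B}K^ju_j\Big\|^2\le\sum_{j\in B}w_j(w_j-2)\|u_j\|^2
\end{equation}
for all vectors $u_k$. Then, for all $t\ge0$, the iterates of Algorithm~\ref{alg:rpc} satisfy
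\[
\E\|z^{(t)}-z^\star\|^2\le\Big(1-\frac2S\Big)^t\|z^{(0)}-z^\star\|^2 .
\]
\end{theorem}

Thus $\lceil\frac S2\ln(1/\epsilon)\rceil$ iterations give an $\epsilon$-optimal solution. We use two choices of the parameters.

\begin{corollary}\label{cor}
The hypotheses of Theorem~\ref{thm:main} hold in both of the following cases.
\begin{itemize}
\item[(a)] \emph{Importance sampling.} Let $w_k=1+\sqrt{1+\ell_k^2}$ and $S=\sum_kw_k$, and take $B=\{k\}$ with probability $w_k/S$. Then $S/2\le n+p+\frac12\sum_k\ell_k$. In $\lceil\frac S2\ln(1/\epsilon)\rceil$ iterations, the expected number of calls to block $k$ is at most $(1+\ell_k/2)\ln(1/\epsilon)+w_k/S$.
\item[(b)] \emph{Uniform batches.} Let $w_i=w_{\rm d}\equiv1+\sqrt{1+L_{p,m}^2}$, $w_j=w_{\rm p}\equiv1+\sqrt{1+L_{q,n}^2}$ and $S=\frac nmw_{\rm d}+\frac pqw_{\rm p}$. Let $B$ be a uniform $m$-subset of $[n]$ with probability $\frac{nw_{\rm d}}{mS}$, and a uniform $q$-subset of $[p]$ otherwise. Then
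\begin{equation}\label{eq:qm}
\frac S2\le\frac nm+\frac pq+\frac12\Big(\frac nmL_{p,m}+\frac pqL_{q,n}\Big)
\le\frac nm+\frac pq+\frac{1}{\sqrt{\min\{n/m,p/q\}}}\cdot\frac{np}{mq}\sqrt{\frac{\Lambda_{q,m}}{n\lambda\gamma}}.
\end{equation}
\end{itemize}
\end{corollary}

Inequality \eqref{eq:qm} is the stated improvement of \eqref{eq:old}. As in DSPDC, the calls within a batch can be made in parallel.

\begin{remark}
The norms that define the weights may be replaced by upper bounds. If the blocks have individual constants $\lambda_j$ and $\gamma_i$, rescaling each block separately gives the same results with $K_i^j=A_i^j/\sqrt{n\lambda_j\gamma_i}$.
\end{remark}

A correction can move a block out of the domain of $f_k$, so the objective gap at $z^{(t)}$ may be infinite. One additional call to each block removes this difficulty. Define the skew-symmetric matrix $M$ by $Mz=(K^Ty,-Kx)$.

\begin{theorem}\label{thm:gap}
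In the setting of Theorem~\ref{thm:main}, let $R>0$ satisfy $R\ge\|K\|_2$, and define $\hat z^{(t)}=(\hat x^{(t)},\hat y^{(t)})$ by
\[
\hat z_k^{(t)}=\argmin_u\Big\{f_k(u)+\ip{(Mz^{(t)})_k}{u}+\frac R2\|u-z_k^{(t)}\|^2\Big\}\quad\text{for all }k.
\]
Then
\[
\E\big[P(\hat x^{(t)})-D(\hat y^{(t)})\big]\le2R^2\Big(1-\frac2S\Big)^t\|z^{(0)}-z^\star\|^2 .
\]
\end{theorem}

The point $\hat z^{(t)}$ is computed only once, at termination. Since $R$ enters the iteration count through a logarithm, the choice $R=\|K\|_F$ is adequate.

\subsection{Efficient Implementation for Factorized Data}\label{sec:factor}

Suppose that all blocks are scalars and $K=UV$, where $U\in\R^{n\times d}$ and $V\in\R^{d\times p}$. The corrections are dense vectors, but they lie in the ranges of $V^T$ and $U$ and need not be formed. We first compute $\hat U=U(VV^T)$ and $\hat V=(U^TU)V$ in $O((n+p)d^2)$ operations. This also gives the weights, because $\ell_i^2=\hat U_iU_i^T$ and $\ell_j^2=(V^j)^T\hat V^j$. We then store $\tilde x\in\R^p$, $\tilde y\in\R^n$ and $a,b,u,v\in\R^d$ such that
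\[
x=\tilde x+V^Ta,\qquad y=\tilde y+Ub,\qquad u=U^Ty,\qquad v=Vx .
\]
A dual step reads $y_i=\tilde y_i+U_ib$ and $K_ix=U_iv$, obtains the change $\delta$ of $y_i$ from \eqref{eq:dprox}, and sets
\[
\tilde y_i\leftarrow\tilde y_i+\delta,\qquad u\leftarrow u+\delta U_i^T,\qquad a\leftarrow a-\frac\delta{w_i}U_i^T,\qquad v\leftarrow v-\frac\delta{w_i}\hat U_i^T .
\]
A primal step reads $x_j=\tilde x_j+(V^j)^Ta$ and $(K^j)^Ty=(V^j)^Tu$, obtains the change $\delta$ of $x_j$ from \eqref{eq:pprox}, and sets
\[
\tilde x_j\leftarrow\tilde x_j+\delta,\qquad v\leftarrow v+\delta V^j,\qquad b\leftarrow b+\frac\delta{w_j}V^j,\qquad u\leftarrow u+\frac\delta{w_j}\hat V^j .
\]
Both steps preserve the four identities and cost $O(d)$ if a scalar call costs $O(1)$. By the Cauchy--Schwarz inequality, $\sum_k\ell_k\le(\sqrt n+\sqrt p)\sqrt{\bar\kappa}$. For $n\ge p$, Corollary~\ref{cor}(a) therefore gives the overall complexity
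\[
O\big(nd^2+d(n+\sqrt{n\bar\kappa})\log(1/\epsilon)\big).
\]
The bound for DSPDC is $O(d(n+npL)\log(1/\epsilon))$, and $npL\ge\sqrt p\sqrt{n\bar\kappa}$. The condition-number term thus drops by a factor of at least $\sqrt p$. In exchange, RPC pays a setup cost that does not depend on $\lambda$, $\gamma$ or $\epsilon$.

\section{Extension with Sketched Primal Steps}\label{sec:sketch}

For a dense, unfactorized matrix with $n\gg p$, the columns used in \eqref{eq:pprox} and \eqref{eq:pcorr} are much more expensive than the rows. This section replaces them by the columns of a short sketch. We assume that the dual blocks are scalars and that the primal blocks have equal size $\bar p/p$. We also assume $K^j\ne0$ for all $j$, since a block with $K^j=0$ is solved by one call.

\subsection{Algorithm and Convergence Properties}

Fix a failure probability $\zeta\in(0,1)$. Let $\Omega$ be the block-diagonal matrix with blocks $\|K^j\|_F^2I$. The numbers $\pi_i=\frac1p\|K_i\Omega^{-1/2}\|^2$ sum to one. Let $\tilde K$ have $r=\lceil8(p+1)\ln(2\bar p/\zeta)\rceil$ independent rows, each equal to $K_i/\sqrt{r\pi_i}$ with probability $\pi_i$. Put
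\[
H=4(\tilde K^T\tilde K+\Omega),\qquad C=H-K^TK .
\]
Neither matrix is formed. For $\alpha\in\R^{\bar p}$, an unbiased estimate of $C\alpha$ is
\begin{equation}\label{eq:xi}
\xi=4\frac{\|\tilde K\|_F^2}{\|\tilde K_s\|^2}\tilde K_s^T\tilde K_s\alpha+4\Omega\alpha-\frac{\|K\|_F^2}{\|K_i\|^2}K_i^TK_i\alpha,
\end{equation}
where the rows $\tilde K_s$ and $K_i$ are drawn with probabilities proportional to their squared norms.

Algorithm~\ref{alg:sketch} accumulates the primal corrections in a vector $\alpha$ and evaluates their effect on later primal steps with $H$ in place of $K^TK$. A compensation step cancels the resulting bias. The vector $\alpha$ is cleared at random times, much as the snapshot is refreshed in loopless SVRG \citep{KHR}.

\begin{algorithm}[t]
\caption{RPC with Sketched Primal Steps}\label{alg:sketch}
\textbf{Input:} $(x,y)=z^{(0)}$, $\alpha=0$, the sketch $\tilde K$, and the weights
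\[
w_i=1+\sqrt{1+\ell_i^2},\quad w_j=1+\sqrt{1+12\|K^j\|_F^2},\quad w_{\rm c}=\sqrt{n\bar\kappa},\quad w_{\rm r}=2+51\sqrt{\bar\kappa/n}.
\]
Let $S$ be the sum of these $n+p+2$ weights. For $t=0,1,\dots,T-1$, perform one of the following steps.
\begin{itemize}
\item \emph{Dual step} $i$, with probability $w_i/S$: apply \eqref{eq:dprox} and \eqref{eq:dcorr} with $B=\{i\}$.
\item \emph{Primal step} $j$, with probability $w_j/S$: apply \eqref{eq:pprox} and \eqref{eq:pcorr} with $B=\{j\}$ and with $(K^Ty+C\alpha)_j$ in place of $(K^j)^Ty$. Add $\delta/w_j$ to $\alpha_j$, where $\delta$ is the change of $x_j$.
\item \emph{Compensation}, with probability $w_{\rm c}/S$: draw $\xi$ by \eqref{eq:xi} and add $\xi/w_{\rm c}$ to $x$.
\item \emph{Reset}, with probability $w_{\rm r}/S$: set $\alpha=0$, leaving $x$ and $y$ unchanged.
\end{itemize}
\textbf{Output:} $z^{(T)}=(x,y)$
\end{algorithm}

The implementation stores $x$, $\alpha$, $\tilde y=y-K\alpha$, $K^T\tilde y$ and $\tilde K\alpha$. A primal step does not change $\tilde y$, and its linear term is
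\begin{equation}\label{eq:impl}
(K^Ty+C\alpha)_j=(K^T\tilde y)_j+4(\tilde K^j)^T(\tilde K\alpha)+4\|K^j\|_F^2\,\alpha_j .
\end{equation}
It therefore never reads a column of $K$.

\begin{theorem}\label{thm:sketch}
With probability at least $1-\zeta$ over the sketch, Algorithm~\ref{alg:sketch} satisfies
\[
\E\big[\|z^{(t)}-z^\star\|^2\mid\tilde K\big]\le\Big(1-\frac2S\Big)^t\|z^{(0)}-z^\star\|^2\quad\text{for all }t\ge0.
\]
In expectation, $\lceil\frac S2\ln(1/\epsilon)\rceil$ iterations use $O((n+\sqrt{n\bar\kappa})\log(1/\epsilon))$ dual calls, $O((p+\sqrt{p\bar\kappa})\log(1/\epsilon))$ primal calls, and
\[
O\Big(\bar p\,\big[n+\sqrt{n\bar\kappa}+(p+\sqrt{p\bar\kappa})\log(2\bar p/\zeta)\big]\log(1/\epsilon)\Big)
\]
other operations, including the setup.
\end{theorem}

\subsection{Matrix Risk Minimization}

Following \citet{YLY}, consider
\begin{equation}\label{eq:mrm}
\min_{X_1,\dots,X_p\succeq0}\Big\{\frac1n\sum_{i=1}^n\phi_i\Big(\sum_{j=1}^p\ip{\mathbf D_i^j}{X_j}\Big)+\frac\lambda2\sum_{j=1}^p\|X_j\|_F^2\Big\},
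\end{equation}
where the variables $X_j$ and the data $\mathbf D_i^j$ are $d\times d$ matrices. Here $\bar p=pd^2$, a primal call costs $O(d^3)$, and we count $O(1)$ for a dual call. Table~\ref{tab:matrix} gives the resulting bounds.

Recall that $npL\ge\sqrt{np\bar\kappa}$. In the condition-number terms, Algorithm~\ref{alg:sketch} saves a factor of at least $\sqrt n$ in eigenvalue decompositions over DSPDC, and a factor of $\sqrt p$ over DASVRDA. Up to a logarithm, it also saves a factor of $\sqrt p$ over DSPDC in the other operations.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Eigenvalue decompositions & Other operations\\\hline
SPDC & $p(n+\sqrt{n\kappa})$ & $pd^2(n+\sqrt{n\kappa})$\\
DSPDC & $n+npL$ & $pd^2(n+npL)$\\
DASVRDA & $p(\sqrt n+\sqrt{\bar\kappa})$ & $pd^2(n+\sqrt{n\bar\kappa})$\\\hline
Algorithm~\ref{alg:sketch} & $p+\sqrt{p\bar\kappa}$ & $pd^2\big(n+\sqrt{n\bar\kappa}+(p+\sqrt{p\bar\kappa})\log(2pd/\zeta)\big)$\\\hline
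\end{tabular}
\caption{Complexity bounds for \eqref{eq:mrm} when $n\ge p$. Constants and the factor $\log(1/\epsilon)$ are omitted.}
\label{tab:matrix}
\end{table}

\section{Lower Complexity Bound}\label{sec:lower}

The bound \eqref{eq:new} does not depend on the sizes of the blocks. We show that it is nearly the best bound with this property, whatever the matrix. Given $K$ and an integer $N$, the \emph{$N$-fold problem} is \eqref{eq:nsp} with matrix variables $x_j\in\R^{q_j\times N}$ and $y_i\in\R^{m_i\times N}$, the Frobenius norm, and the coupling $\operatorname{tr}(y^TKx)$. Its data matrix is $K\otimes I_N$, so the constants $\ell_k$ and $L_{q,m}$ are unchanged. An \emph{instance} is a choice of proper, closed, $1$-strongly convex functions $f_k$.

An algorithm knows $K$ and learns about the functions only through the calls \eqref{eq:call}. It may be randomized and adaptive, and it may choose its queries and its output $\hat z$ by any measurable rule. We require only that it halts almost surely. Each call to block $k$ has a price $c_k\ge0$.

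\begin{theorem}\label{thm:lower}
Fix $K$, prices $c_k\ge0$ with $\Gamma\equiv\sum_kc_k\ell_k>0$, and $\eta\in(0,1)$. There is an $N$ with the following property. If an algorithm for the $N$-fold problem pays at most $Q$ in expectation on every instance, then there is an instance with $z^\star\ne0$ on which
\[
\E\|\hat z-z^\star\|^2\ge\big(e^{-4Q/\Gamma}-\eta\big)\|z^\star\|^2 .
\]
\end{theorem}

Since $\eta$ is arbitrary, a budget $Q$ that suffices for an $\epsilon$-optimal solution from $z^{(0)}=0$ in every dimension must satisfy
\[
Q\ge\frac\Gamma4\ln\frac1\epsilon .
\]
Apart from the rounding of the iteration count, RPC with importance sampling pays at most $(\sum_kc_k+\Gamma/2)\ln(1/\epsilon)$ in expectation, and it does not need to know the prices. The ratio of the two bounds is $2+4/\bar\ell$, where $\bar\ell=\Gamma/\sum_kc_k$ is the weighted mean of the $\ell_k$. The ratio is at most $6$ when $\bar\ell\ge1$ and tends to $2$ as $\bar\ell\to\infty$.

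Charging for a single block shows that this block needs $(\ell_k/4)\ln(1/\epsilon)$ calls even when all other calls are free. Charging for one side, with all entries of $K$ equal to $L$, gives the last row of Table~\ref{tab:calls}.

\begin{remark}
The hard instances have high-dimensional blocks and constraints, so Theorem~\ref{thm:lower} does not exclude faster methods for scalar blocks or for special functions. It does not address the term $(n+p)\ln(1/\epsilon)$ in \eqref{eq:new}. It counts calls, and we do not claim that \eqref{eq:qm} is the optimal number of parallel rounds.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both sides of a separable bilinear saddle-point problem can be sampled without increasing the order of the number of proximal evaluations on either side. RPC achieves this by following each proximal step with a linear correction. It improves the rate of DSPDC, lowers the overall complexity for factorized data and for matrix variables, and matches a lower bound for all randomized algorithms on ill-conditioned problems. The remaining factor of two and the optimal number of parallel rounds are left open.

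\appendix
\section{Convergence Analysis}

Throughout this appendix we use the optimality conditions $-(Mz^\star)_k\in\partial f_k(z_k^\star)$ and the identity $\ip{Me}{e}=0$, which holds for every $e$.

\subsection{Two technical lemmas}

The first lemma describes a single proximal step.

\begin{lemma}\label{lem:prox}
Let $f$ be proper, closed and $1$-strongly convex, let $-s^\star\in\partial f(u^\star)$, and let $w\ge2$. Given any $u$ and $s$, let $u^+$ minimize $f(\cdot)+\ip s\cdot+\frac{w-2}2\|\cdot-u\|^2$. With $\delta=u^+-u$, $e=u-u^\star$ and $\sigma=s-s^\star$, we have
\[
\|u^+-u^\star\|^2+\frac2w\ip\sigma\delta+\frac{w-2}w\|\delta\|^2\le\|e\|^2-\frac2w\big(\|e\|^2+\ip\sigma e\big).
\]
\end{lemma}

\begin{proof}
The optimality of $u^+$ means that $-s-(w-2)\delta\in\partial f(u^+)$. Since $\partial f$ is $1$-strongly monotone and $u^+-u^\star=e+\delta$,
\[
\ip{-\sigma-(w-2)\delta}{e+\delta}\ge\|e+\delta\|^2 .
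\]
Expanding both sides gives
\[
w\ip e\delta+\ip\sigma\delta+(w-1)\|\delta\|^2\le-\|e\|^2-\ip\sigma e .
\]
Multiply by $2/w$, add $\|e\|^2$ to both sides, and use $\frac{2(w-1)}w=1+\frac{w-2}w$.
\end{proof}

The second lemma concerns the sketch. It uses the following case of the matrix Chernoff inequality \citep[Theorem~1.1]{Tropp}. If $X_1,\dots,X_r$ are independent positive semi-definite $\nu\times\nu$ matrices with $\|X_s\|_2\le\tau$ and $\sum_s\E X_s=I$, then
\begin{equation}\label{eq:chernoff}
\Pr\Big(\lambda_{\min}\Big(\sum_sX_s\Big)\le\frac12\Big)\le\nu e^{-1/(8\tau)},\qquad
\Pr\Big(\lambda_{\max}\Big(\sum_sX_s\Big)\ge2\Big)\le\nu e^{-1/(3\tau)}.
\end{equation}

\begin{lemma}\label{lem:sketch}
With probability at least $1-\zeta$, the sketch of Section~\ref{sec:sketch} has all of the following properties:
\begin{itemize}
\item[(a)] $C\succeq\frac12H\succeq K^TK$;
\item[(b)] the diagonal blocks of $H$ satisfy $\|H_j^j\|_2\le12\|K^j\|_F^2$;
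\item[(c)] for every $\alpha$, the estimate \eqref{eq:xi} satisfies $\E\xi=C\alpha$ and $\E\|\xi\|^2\le51\bar\kappa\,\alpha^TC\alpha$, with $\tilde K$ held fixed.
\end{itemize}
\end{lemma}

\begin{proof}
Each row of the sketch satisfies $\E\tilde K_s^T\tilde K_s=K^TK/r$ and $\|\tilde K_s\Omega^{-1/2}\|^2=p/r$. Let $W=(K^TK+\Omega)^{-1/2}$ and $X_s=W(\tilde K_s^T\tilde K_s+\Omega/r)W$. Then $\sum_s\E X_s=I$. Since $W^2\preceq\Omega^{-1}$, we also have $\|X_s\|_2\le(p+1)/r$. By the first bound in \eqref{eq:chernoff},
\[
\tilde K^T\tilde K+\Omega\succeq\tfrac12(K^TK+\Omega)
\]
except with probability $\bar pe^{-r/(8(p+1))}\le\zeta/2$. This inequality gives $H\succeq2K^TK$, and (a) follows.

For fixed $j$, the scalars $\|\tilde K_s^j\|^2/\|K^j\|_F^2$ lie in $[0,p/r]$ and their means sum to one. By the second bound in \eqref{eq:chernoff} and a union bound, $\|\tilde K^j\|_F^2\le2\|K^j\|_F^2$ for all $j$, except with probability $pe^{-r/(3p)}\le\zeta/2$. This gives (b), and also $\|\tilde K\|_F^2\le2\bar\kappa$.

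The identity $\E\xi=C\alpha$ is immediate from the sampling probabilities. The three terms of \eqref{eq:xi} have second moments $16\|\tilde K\|_F^2\|\tilde K\alpha\|^2$, $16\|\Omega\alpha\|^2$ and $\bar\kappa\|K\alpha\|^2$. Using $\Omega\preceq\bar\kappa I$ and then (a), we obtain
\[
\E\|\xi\|^2\le3\bar\kappa\big(32\|\tilde K\alpha\|^2+16\alpha^T\Omega\alpha+\|K\alpha\|^2\big)\le3\bar\kappa\big(8\alpha^TH\alpha+\|K\alpha\|^2\big)\le51\bar\kappa\,\alpha^TC\alpha.\qedhere
\]
\end{proof}

\subsection{Convergence in distance to the saddle point}

Theorem~\ref{thm:main} rests on the following inequality, which holds for each batch separately.

\begin{proposition}\label{prop:step}
Let $z^+$ be obtained from $z$ by one iteration of Algorithm~\ref{alg:rpc} with a batch $B$ that satisfies \eqref{eq:batch}. With $e=z-z^\star$,
\[
\|z^+-z^\star\|^2\le\|e\|^2-\sum_{k\in B}\frac2{w_k}\big(\|e_k\|^2+\ip{(Me)_k}{e_k}\big).
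\]
\end{proposition}

\begin{proof}
Write $\delta_k=z_k^+-z_k$ for $k\in B$. Suppose first that $B\subset[p]$, so that $(Me)_j=(K^j)^T(y-y^\star)$. By \eqref{eq:pcorr}, and by \eqref{eq:batch} with $u_j=\delta_j/w_j$,
\[
\|y^+-y^\star\|^2\le\|y-y^\star\|^2+\sum_{j\in B}\Big(\frac2{w_j}\ip{(Me)_j}{\delta_j}+\frac{w_j-2}{w_j}\|\delta_j\|^2\Big).
\]
If $B\subset[n]$, then $(Me)_i=-K_i(x-x^\star)$, and \eqref{eq:dcorr} gives the same bound with $x$ in place of $y$ and $i$ in place of $j$. In both cases the unsampled blocks on the side of $B$ do not move. Hence
\[
\|z^+-z^\star\|^2\le\|e\|^2+\sum_{k\in B}\Big(\|z_k^+-z_k^\star\|^2-\|e_k\|^2+\frac2{w_k}\ip{(Me)_k}{\delta_k}+\frac{w_k-2}{w_k}\|\delta_k\|^2\Big).
\]
Now apply Lemma~\ref{lem:prox} to each $k\in B$, with $u=z_k$, $s=(Mz)_k$ and $s^\star=(Mz^\star)_k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $e=z^{(t)}-z^\star$. Block $k$ appears in Proposition~\ref{prop:step} with probability $w_k/S$, so the weights cancel:
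\[
\E\big[\|z^{(t+1)}-z^\star\|^2\mid z^{(t)}\big]\le\|e\|^2-\frac2S\big(\|e\|^2+\ip{Me}e\big)=\Big(1-\frac2S\Big)\|e\|^2 .
\]
The theorem follows by induction on $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
A weight $w=1+\sqrt{1+\ell^2}$ satisfies $w(w-2)=\ell^2$ and $w\le2+\ell$. The first relation gives \eqref{eq:batch} in both cases, and $\Pr(k\in B)=w_k/S$ holds by construction. The second relation gives the first inequality of \eqref{eq:qm}. It also gives the bounds in (a), because block $k$ is called $Tw_k/S$ times in expectation during $T$ iterations.

If $|I|=m$ and $J$ is a uniform $q$-subset of $[p]$, then $K_IK_I^T=\frac pq\E[K_I^J(K_I^J)^T]$. Hence $L_{p,m}\le\sqrt{p/q}\,L_{q,m}$, and likewise $L_{q,n}\le\sqrt{n/m}\,L_{q,m}$. Substituting these bounds gives the second inequality of \eqref{eq:qm}.
\end{proof}

\subsection{Convergence of the objective gap}

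\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}}]
We drop the index $t$ and write $G(z)=\sum_kf_k(z_k)$, $\delta=z-\hat z$ and $v=R\delta-M\delta$. The definition of $\hat z$ gives $v-M\hat z\in\partial G(\hat z)$. By the definitions of $P$ and $D$ and the strong convexity of $G$,
\[
P(\hat x)-D(\hat y)=\sup_u\big\{G(\hat z)-G(u)+\ip{M\hat z}{\hat z-u}\big\}
\le\sup_u\Big\{\ip v{\hat z-u}-\frac12\|\hat z-u\|^2\Big\}=\frac12\|v\|^2 .
\]
The operator $\partial G+M$ is monotone and contains $0$ at $z^\star$, so $\ip v{\hat z-z^\star}\ge0$. Therefore $\ip v{z-z^\star}\ge\ip v\delta=R\|\delta\|^2$. Since $\|M\|_2=\|K\|_2\le R$,
\[
\|v\|^2=R^2\|\delta\|^2+\|M\delta\|^2\le2R^2\|\delta\|^2\le2R\|v\|\,\|z-z^\star\| .
\]
Thus $P(\hat x)-D(\hat y)\le2R^2\|z-z^\star\|^2$. Take expectations and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Convergence with sketched primal steps}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sketch}}]
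Fix a sketch with the properties in Lemma~\ref{lem:sketch}. Let $e=z-z^\star$ and
\[
\Delta=\|e\|^2+\alpha^TC\alpha\ge\|e\|^2 .
\]
We bound the value $\Delta^+$ after each kind of step.

A dual step leaves $\alpha$ unchanged, so Proposition~\ref{prop:step} gives
\begin{equation}\label{eq:s1}
w_i(\Delta^+-\Delta)\le-2\|e_i\|^2-2\ip{(Me)_i}{e_i}.
\end{equation}
In a primal step, put $\sigma=(Me+C\alpha)_j$. Since $K^TK+C=H$, the quantity $\|y-y^\star\|^2+\alpha^TC\alpha$ changes by
\[
\frac2{w_j}\ip\sigma\delta+\frac1{w_j^2}\delta^TH_j^j\delta\le\frac2{w_j}\ip\sigma\delta+\frac{w_j-2}{w_j}\|\delta\|^2 .
\]
The inequality uses Lemma~\ref{lem:sketch}(b) and $w_j(w_j-2)=12\|K^j\|_F^2$. Lemma~\ref{lem:prox} then yields
\begin{equation}\label{eq:s2}
w_j(\Delta^+-\Delta)\le-2\|e_j\|^2-2\ip{(Me)_j}{e_j}-2\ip{(C\alpha)_j}{e_j}.
\end{equation}
For a compensation step, Lemma~\ref{lem:sketch}(c) and $51\bar\kappa/w_{\rm c}=w_{\rm r}-2$ give
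\begin{equation}\label{eq:s3}
w_{\rm c}\,\E_\xi(\Delta^+-\Delta)\le2\ip{C\alpha}{x-x^\star}+(w_{\rm r}-2)\,\alpha^TC\alpha .
\end{equation}
For a reset,
\begin{equation}\label{eq:s4}
w_{\rm r}(\Delta^+-\Delta)=-w_{\rm r}\,\alpha^TC\alpha .
\end{equation}
Sum \eqref{eq:s1} over $i$ and \eqref{eq:s2} over $j$, and add \eqref{eq:s3} and \eqref{eq:s4}. The right-hand sides total $-2\Delta$. Hence the conditional expectation of $\Delta^+$ is at most $(1-2/S)\Delta$. Initially $\Delta=\|z^{(0)}-z^\star\|^2$, which proves the rate.

It remains to count the work. A step of weight $w$ occurs $O(w\log(1/\epsilon))$ times in expectation. The Cauchy--Schwarz inequality gives $\sum_iw_i\le2n+\sqrt{n\bar\kappa}$ and $\sum_jw_j\le2p+\sqrt{12p\bar\kappa}$, which bounds the calls. All sampling distributions are fixed, so a draw costs $O(1)$ with alias tables.

A dual step reads $y_i=\tilde y_i+K_i\alpha$ and updates $\tilde y_i$, $K^T\tilde y$ and $x$ in $O(\bar p)$ operations. A compensation step also costs $O(\bar p)$. A primal step evaluates \eqref{eq:impl} and updates $\tilde K\alpha$ in $O(r\bar p/p)$ operations. A reset adds $K\alpha$ to $\tilde y$, recomputes $K^T\tilde y$, and clears $\alpha$ and $\tilde K\alpha$, in $O(n\bar p+r)$ operations. The setup and the output cost $O((n+r)\bar p)$. Multiplying the cost of each step by its weight and adding gives the stated bound.
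\end{proof}

\section{Proof of the Lower Bound}

Put $\varepsilon=\eta/5$ and $\cK=\{k:c_k\ell_k>0\}$. For $k\in\cK$, define
\[
\theta_k=\frac{c_k\ell_k}\Gamma,\qquad b_k=\sqrt{1+\ell_k^2},\qquad\rho_k=\frac{b_k-1}{b_k+1}.
\]
The $\theta_k$ sum to one. Also $\rho_k^{-1/2}=(b_k+1)/\ell_k=e^{\operatorname{arsinh}(1/\ell_k)}$, so
\begin{equation}\label{eq:rho}
\rho_k\ge e^{-2/\ell_k}.
\end{equation}
The construction has three parameters: a chain length $h$, a tolerance $\tau\in(0,\varepsilon]$, and a dimension $d>h$. We choose $h$ and $\tau$ first and $d$ last.

\subsection{The hard instances}

For each $k\in\cK$, draw a uniformly random orthonormal frame $e_1,\dots,e_h$ in $\R^d$, independently for different $k$. We omit the index $k$ while it is fixed. Let $e_0=0$, and let $\Pi_s$ be the orthogonal projector onto the complement of $e_1,\dots,e_s$, with $\Pi_0=I$. Define
\[
a_s=\begin{pmatrix}1\\1\end{pmatrix}e_s^T-\begin{pmatrix}1\\-1\end{pmatrix}e_{s-1}^T\quad(1\le s\le h),\qquad t_s=\sqrt{2\theta/b}\;\rho^{s-1}\quad(s\ge1).
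\]
The matrices $a_s$ are pairwise orthogonal, and $\|a_s\|_F\le2$. For $1\le s\le h$, let
\[
\cC^s=\big\{X\in\R^{2\times d}:\ \|X\|_F\le1,\ \ \ip{a_1}X=t_1,\ \ |\ip{a_l}X|\le\tau\ \text{ for }2\le l\le s\big\},
\]
and let $\cC=\cC^h$. The set $\cC^s$ depends only on $e_1,\dots,e_s$. For a matrix $X$ with rows $u^T$ and $v^T$, write $\|X\|_b^2=\|u\|^2+b^2\|v\|^2$, and let $\ip\cdot\cdot_b$ be the corresponding inner product.

The matrix
\[
\bar X=\sum_{s=1}^h\frac{t_s}{b+1}\begin{pmatrix}b\\1\end{pmatrix}e_s^T
\]
satisfies $\ip{a_1}{\bar X}=t_1$ and $\ip{a_s}{\bar X}=t_s-\rho t_{s-1}=0$ for $2\le s\le h$. Since $1-\rho^2=4b/(b+1)^2$, its $s$-th term has squared $b$-norm $\theta(1-\rho^2)\rho^{2(s-1)}$. Therefore
\begin{equation}\label{eq:tail}
\|\bar X\Pi_s\|_b^2=\theta(\rho^{2s}-\rho^{2h}),\qquad0\le s\le h .
\end{equation}
In particular $\|\bar X\|_F\le\|\bar X\|_b<1$, so $\bar X\in\cC$.

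Set $N=2d|\cK|$. Divide the $N$ columns into groups indexed by $\cK$, and divide each group into two halves of $d$ columns. For $k\in\cK$, fix a unit vector $\psi_k$ with $\|K^k\psi_k\|=\ell_k$ if $k$ is primal, and with $\|K_k^T\psi_k\|=\ell_k$ if $k$ is dual. Each block function is $\frac12\|\cdot\|_F^2$ plus the indicator of a closed convex set. This set is a product over the groups, and the constraints in group $k$ are as follows.
\begin{itemize}
\item Block $k$ equals $[\psi_ku^T,\ \psi_kv^T]$, where $u^T$ and $v^T$ are the rows of some $X\in\cC_k$.
\item The other blocks on the same side as $k$ are zero.
\item The blocks on the opposite side are zero in the first half and free in the second half.
\end{itemize}

The problem separates over the groups. In group $k$, the optimal free variables are $K^k\psi_kv^T$ if $k$ is primal and $-K_k^T\psi_kv^T$ if $k$ is dual. Eliminating them leaves the problem of minimizing $\frac12\|X\|_b^2$ over $\cC_k$. Call its solution $X_k^\star$.

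We regard each group of $z$ as a matrix with $d$ columns by stacking its two halves. Group $k$ of $z^\star$ is then $\Phi_kX_k^\star$, where $\Phi_k$ is a fixed matrix with two columns and $\|\Phi_kX\|_F=\|X\|_b$ for all $X$. Let $\bar z$ be the point whose groups are $\Phi_k\bar X_k$. Since $0\notin\cC_k$ and $\bar X_k\in\cC_k$, \eqref{eq:tail} gives
\begin{equation}\label{eq:size}
0<\|z^\star\|\le\|\bar z\|\le1 .
\end{equation}

\subsection{Two properties of the instances}

The first property is that the solution is close to the explicit point $\bar z$.

\begin{lemma}\label{lem:close}
There are $h$ and $\tau\in(0,\varepsilon]$, independent of $d$ and of the frames, such that $\|\bar z-z^\star\|\le\varepsilon$ and $\rho_k^{2h}\le\varepsilon$ for all $k\in\cK$.
\end{lemma}

\begin{proof}
Fix $k$. For any $X\in\R^{2\times d}$, write $Xe_s=(u_s,v_s)^T$. Using $1-\rho=\frac2{b+1}$ and $1+\rho=\frac{2b}{b+1}$, we obtain
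\begin{align*}
\ip{\bar X}X_b&=\sum_{s=1}^h\frac{t_s(bu_s+b^2v_s)}{b+1}=\frac b2\sum_{s=1}^h\big[t_s(u_s+v_s)-t_{s+1}(u_s-v_s)\big]\\
&=\frac b2\Big[\sum_{s=1}^ht_s\ip{a_s}X-t_{h+1}(u_h-v_h)\Big].
\end{align*}
Take $X=\bar X-X^\star$. Then $|\ip{a_s}X|\le\tau$ for all $s$, and $\|X\|_F\le2$. The optimality of $X^\star$ gives $\ip{X^\star}X_b\ge0$. Hence
\[
\|\bar X-X^\star\|_b^2\le\ip{\bar X}X_b\le\frac{bt_1}2\Big(\frac\tau{1-\rho}+2\sqrt2\,\rho^h\Big).
\]
The left-hand sides sum over $k$ to $\|\bar z-z^\star\|^2$. The right-hand sides do not involve $d$ or the frames, and they tend to zero as $\tau\to0$ and $h\to\infty$.
\end{proof}

Fix such $h$ and $\tau$. For $0\le s<h$, call a matrix $W$ with $d$ columns \emph{$s$-blind} for a frame if
\[
\|W(\Pi_s-\Pi_h)\|_F\le\frac\tau3\|W\Pi_s\|_F .
\]
The second property is that a blind query reveals at most one new vector of the frame, however large the query is.

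\begin{lemma}\label{lem:blind}
If $W\in\R^{2\times d}$ is $s$-blind, then its Euclidean projections onto $\cC^{s+1}$ and onto $\cC$ coincide.
\end{lemma}

\begin{proof}
Let $X$ be the projection onto $\cC^{s+1}$. Since $\cC\subset\cC^{s+1}$, it suffices to show that $X\in\cC$. The point $\bar X$ satisfies the linear constraints and lies strictly inside the unit ball, so Lagrange multipliers exist. They give
\[
X=\frac1{1+\nu}\Big(W-\sum_{l\le s+1}\mu_la_l\Big)
\]
for some $\nu\ge0$ and some real $\mu_l$. Since $a_l\Pi_h=0$, blindness yields
\[
1\ge\|X\Pi_h\|_F=\frac{\|W\Pi_h\|_F}{1+\nu}\ge\sqrt{1-\tau^2/9}\;\frac{\|W\Pi_s\|_F}{1+\nu}.
\]
Now let $s+2\le l\le h$. Then $a_l=a_l(\Pi_s-\Pi_h)$, and $a_l$ is orthogonal to $a_1,\dots,a_{s+1}$. Hence
\[
|\ip{a_l}X|=\frac{|\ip{a_l}W|}{1+\nu}\le\frac{2\tau}3\cdot\frac{\|W\Pi_s\|_F}{1+\nu}\le\frac{2\tau/3}{\sqrt{1-\tau^2/9}}\le\tau .\qedhere
\]
\end{proof}

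\subsection{The bound for randomized algorithms}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
On our instances, a call \eqref{eq:call} returns the projection of $-s/(1+\beta)$ onto the domain of $f_k$. The only part of the answer that depends on any frame is, for $k\in\cK$, the projection onto $\cC_k$ of a $2\times d$ matrix determined by the query.

Consider a \emph{simulated run} that uses the same random seed as the true run. In it, the $s$-th call to a block $k\in\cK$ is answered with $\cC_k^{\min\{s,h\}}$ in place of $\cC_k$. For $k\in\cK$ and $0\le s<h$, define a matrix $W_{k,s}$ from the simulated run:
\begin{itemize}
\item if block $k$ is called an $(s+1)$-st time, $W_{k,s}$ is the matrix to be projected in that call;
\item if the run halts after exactly $s$ calls to block $k$, $W_{k,s}$ is group $k$ of the output;
\item otherwise $W_{k,s}=0$.
\end{itemize}
The matrix $W_{k,s}$ is determined by the seed, the other frames, and the first $s$ vectors of frame $k$. Given these, $\Pi_s-\Pi_h$ projects onto a uniformly random subspace of dimension $h-s$ in the range of $\Pi_s$. The conditional mean of $\|W_{k,s}(\Pi_s-\Pi_h)\|_F^2$ is therefore
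\[
\frac{h-s}{d-s}\|W_{k,s}\Pi_s\|_F^2\le\frac hd\|W_{k,s}\Pi_s\|_F^2 .
\]
Let $\mathcal E$ be the event that every $W_{k,s}$ is $s$-blind for frame $k$. Markov's inequality and a union bound give $\Pr(\mathcal E^c)\le9|\cK|h^2/(d\tau^2)$. We choose $d$ so that this is at most $\varepsilon$. This fixes $N$ independently of the algorithm.

On $\mathcal E$, Lemma~\ref{lem:blind} shows that every simulated answer is the true answer to its query. By induction on the calls, the two runs coincide.

We now bound the error on $\mathcal E$. Let $T_k$ be the number of calls to block $k$, and let $\hat Z_k$ and $\bar Z_k=\Phi_k\bar X_k$ be group $k$ of $\hat z$ and of $\bar z$. Suppose $T_k=s<h$. Then $\hat Z_k$ is $s$-blind and $\bar Z_k\Pi_h=0$, so
\begin{align*}
\|\hat Z_k-\bar Z_k\|_F^2&\ge\|\hat Z_k\Pi_s\|_F^2-\frac{2\tau}3\|\hat Z_k\Pi_s\|_F\|\bar Z_k\Pi_s\|_F+\|\bar Z_k\Pi_s\|_F^2\\
&\ge\Big(1-\frac{\tau^2}9\Big)\|\bar Z_k\Pi_s\|_F^2\ \ge\ \theta_k\big(\rho_k^{2T_k}-2\varepsilon\big).
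\end{align*}
The last step uses \eqref{eq:tail}, $\rho_k^{2h}\le\varepsilon$ and $\tau\le\varepsilon$. If $T_k\ge h$, the final expression is negative, so the bound still holds. Summing over $k$, and using \eqref{eq:rho} and the convexity of the exponential, we get
\[
\|\hat z-\bar z\|^2\ge\sum_{k\in\cK}\theta_ke^{-4T_k/\ell_k}-2\varepsilon\ge\exp\Big(-\frac4\Gamma\sum_kc_kT_k\Big)-2\varepsilon .
\]
The right-hand side is at most one, and $t\mapsto\min\{1,t^2\}$ is $2$-Lipschitz. Lemma~\ref{lem:close} therefore gives, on $\mathcal E$,
\[
\|\hat z-z^\star\|^2\ge\exp\Big(-\frac4\Gamma\sum_kc_kT_k\Big)-4\varepsilon .
\]

Finally, average over the frames and the seed, with $T_k$ counted in the true run. The exponential is at most one, $\Pr(\mathcal E^c)\le\varepsilon$, and $\E\sum_kc_kT_k\le Q$. Jensen's inequality gives
\[
\E\|\hat z-z^\star\|^2\ge e^{-4Q/\Gamma}-5\varepsilon=e^{-4Q/\Gamma}-\eta .
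\]
For some choice of the frames, the expectation over the seed alone is at least this large. By \eqref{eq:size}, that instance satisfies the conclusion of the theorem.
\end{proof}

\end{document}
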